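\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,mathtools,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ns}{\mathcal N}
\newcommand{\ari}{\operatorname{ar}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\CP}{\mathsf{C}_{=}\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\fr}{\mathbf v}

\begin{document}

\title{Approximating the Minimal Arity\\ of a Deep ReLU Network Is $\CP$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
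\maketitle

\begin{abstract}
The minimal arity of a continuous piecewise-linear function $F\colon\R^n\to\R$ is the least $k$ for which $F$ lies in the span of the maxima of $k$ affine-linear functions. It is at most $n+1$. Let $F$ be given by a ReLU network with rational weights and unrestricted depth, with $n$ and $k$ part of the input. We prove that deciding whether the minimal arity is at most $k$ is complete for the counting class $\CP$. For every fixed $0<\varepsilon<1$, it is already $\CP$-hard to distinguish minimal arity at most $n^\varepsilon$ from minimal arity $n+1$, even for convex functions whose linear regions are known in advance. So, unless the polynomial hierarchy collapses, no polynomial-time algorithm approximates the minimal arity within a factor $n^{1-\varepsilon}$, even with an $\NP$ oracle.
\end{abstract}

\begin{IEEEkeywords}
Piecewise-linear function, minimal arity, critical flag, ReLU network, counting complexity, hardness of approximation.
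\end{IEEEkeywords}

\section{Introduction}

Continuous piecewise-linear (CPWL) functions are those obtained from affine-linear functions by repeatedly taking linear combinations and maxima. The \emph{minimal arity} $\ari(F)$ of such a function $F\colon\R^n\to\R$ is the least $k\ge1$ for which $F$ is a linear combination of maxima of at most $k$ affine-linear functions. Equivalently, it is the least rank of a maxout network with one hidden layer that computes~$F$. Wang and Sun~\cite{WS} proved that $\ari(F)\le n+1$, and by~\cite{HBDS,KMPS},
\begin{equation}\label{eq:max}
  \ari\bigl(\max(0,x_1,\dots,x_n)\bigr)=n+1 .
\end{equation}
The hierarchy defined by arity is therefore strict, whereas the depth hierarchy of ReLU networks ends at two hidden layers~\cite{BHRSY}.

Koutschan, Ponomarchuk, and Schicho~\cite{KPS} determined $\ari(F)$ for every~$F$: it exceeds by one the maximal length of a critical flag of~$\nabla F$. Their algorithm lists all critical flags, which takes at least exponential time in the worst case. Some difficulty is unavoidable, because it is $\NP$-hard to decide whether a ReLU network has more than one linear region, that is, whether $\ari(F)>1$~\cite{SHR}. However, this bound leaves room for a large improvement. One flag suffices to witness a large arity, so one might ask a solver for satisfiability or integer programming to find it. Such an approach works for testing the equivalence of two networks, a problem in $\coNP$~\cite{SHR}. Can the minimal arity be computed in this way, or at least roughly estimated?

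We show that it cannot, unless the polynomial hierarchy collapses. Our inputs are ReLU networks with rational weights, arbitrary input dimension, and arbitrary depth. Theorem~\ref{thm:complete} states that deciding $\ari(F)\le k$ is $\coNP$-complete for each fixed~$k$, and $\CP$-complete when $k$ is part of the input. The class $\CP$ captures the question whether two exponentially large counts are equal. Our main result, Theorem~\ref{thm:gap}, shows that such a count can be concealed by terms of very small arity. From a Boolean circuit~$C$ we construct, in polynomial time, a network for a convex function
\[
  F=\gap(C)\cdot\max(0,x_1,\dots,x_n)+G,\qquad \ari(G)\le n^\varepsilon .
\]
Here $0<\varepsilon<1$ is fixed, and $\gap(C)$ is the number of rejected inputs minus the number of accepted inputs. The linear regions of $F$ depend only on~$n$. In particular, unless the polynomial hierarchy collapses, functions of arity $n+1$ do not in general have efficiently checkable proofs even of the weak bound $\ari(F)>n^\varepsilon$.

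The closest earlier hardness result is due to Roune and S\'aenz-de-Cabez\'on~\cite{RS}, who proved that computing the Euler characteristic of a simplicial complex from its facets is $\#\mathsf P$-hard. The hardness part of Theorem~\ref{thm:complete} adapts their reduction. It only separates arity at most $n$ from arity $n+1$, and Theorem~\ref{thm:gap} needs a different construction, based on probabilistic polynomials~\cite{BRS,Tarui} and extractors~\cite{GUV}. Counting classes also occur when one tests for a given monomial in an arithmetic circuit~\cite{FMM}, and in questions about networks that explicitly involve counting~\cite{SHR,BCCW}. Minimizing the number of neurons is a separate problem, for which $\NP$-hardness is proved in~\cite{Lee}.

Section~\ref{sec:set} collects the tools that turn set functions into CPWL functions. In Section~\ref{sec:flags}, we evaluate the flag criterion of~\cite{KPS} on a network and classify the exact problem. Section~\ref{sec:gap} contains the main construction, its consequences, and the reason why $n^\varepsilon$ is unlikely to be improvable to $n^{o(1)}$.

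\begin{Example}\label{ex:graph}
Let $E\neq\emptyset$ be the edge set of a graph on $\{0,\dots,n\}$. We put $x_0\coloneqq0$ and define
\begin{equation}\label{eq:graph}
  F_E(x_1,\dots,x_n)\coloneqq\max_{\{i,j\}\in E}\min(x_i,x_j).
\end{equation}
For the path $0,1,2$ we get
\[
  F_E=\min(x_0,x_1)+\min(x_1,x_2)-\min(x_0,x_1,x_2),
\]
which has the largest possible arity $n+1=3$. For the path $0,1,2,3$, the terms with four arguments cancel:
\[
  F_E=\min(x_0,x_1)+\min(x_1,x_2)+\min(x_2,x_3)-\min(x_0,x_1,x_2)-\min(x_1,x_2,x_3).
\]
The second graph has four independent sets of even size and four of odd size, while the first has two and three. The proof of Theorem~\ref{thm:complete} shows that $\ari(F_E)\le n$ holds exactly when these two numbers agree.
\end{Example}

\section{Circuits and set functions}
\label{sec:set}

We first fix the input format and the counting problem from which we reduce.

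\begin{Definition}
A \emph{CPWL circuit} is a sequence of gates that starts with the variables $x_1,\dots,x_n$. Every further gate is a rational constant or has the form $g+h$, $\lambda g$, or $\max(g,h)$, where $g,h$ are earlier gates and $\lambda$ is rational. The last gate is the output. The \emph{size} of the circuit is the length of its binary encoding.
\end{Definition}

Since $\max(g,h)=g+\max(0,h-g)$, CPWL circuits and ReLU networks with rational weights can be converted into each other in polynomial time. Minima are available through $\min(g,h)=-\max(-g,-h)$. We often use that the functions with $\ari(F)\le k$ form a vector space, and that affine substitutions do not increase the minimal arity.

\begin{Definition}
For a Boolean circuit $C$ with $m$ inputs, let
\[
  \gap(C)\coloneqq\sum_{\sigma\in\{0,1\}^m}(-1)^{C(\sigma)} .
\]
The problem \textsc{Balance} asks whether $\gap(C)=0$. The class $\CP$ consists of the problems that have a polynomial-time many-one reduction to \textsc{Balance}.
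\end{Definition}

This agrees with the usual definition, see~\cite{FFK}. Suppose that a sum is indexed by the bit strings of some polynomial length, and that its terms are integers computable in polynomial time. Then deciding whether the sum vanishes is in~$\CP$. Indeed, if all terms satisfy $|a|<2^b$, we write each of them as $|a|$ copies of $\operatorname{sign}(a)$ and $2^b-|a|$ zeros, and then write twice each of these values as a sum of two signs.

From now on, $V\coloneqq\{0,\dots,n\}$ and $x_0\coloneqq0$. We identify a set $S\subseteq V$ with its indicator vector $z\in\{0,1\}^V$. Every function $\varphi\colon2^V\to\Z$ is given by a unique multilinear polynomial $\sum_Tc_T\prod_{i\in T}z_i$, whose coefficients are
\begin{equation}\label{eq:moebius}
  c_T=\sum_{S\subseteq T}(-1)^{|T|-|S|}\varphi(S).
\end{equation}
We write $\deg\varphi$ for the degree of this polynomial.

\begin{Definition}
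If $\varphi(\emptyset)=0$, the \emph{Lov\'asz extension}~\cite{Lovasz} of $\varphi$ is the CPWL function
\[
  \widehat\varphi(x_1,\dots,x_n)\coloneqq\sum_{\emptyset\ne T\subseteq V}c_T\min_{i\in T}x_i .
\]
\end{Definition}

The map $\varphi\mapsto\widehat\varphi$ is linear. With $a\coloneqq\min_{i\in V}x_i$, we have
\begin{equation}\label{eq:integral}
  \widehat\varphi(x)=a\,\varphi(V)+\int_a^\infty\varphi\bigl(\{i\in V\mid x_i\ge t\}\bigr)\,dt,
\end{equation}
as one checks for each monomial. This correspondence was applied to the depth of networks in~\cite{GHL}. The lemmas of this section combine standard arguments, and we prove them for completeness.

\begin{Lemma}\label{lem:degree}
If $\varphi(\emptyset)=0$, then $\ari(\widehat\varphi)=\max(1,\deg\varphi)$.
\end{Lemma}
\begin{proof}
The inequality ``$\le$'' follows from the definition. For the converse, assume $d\coloneqq\deg\varphi\ge2$ and choose $T$ with $|T|=d$ and $c_T\ne0$. In this proof only, we let $x_0$ vary. The function
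\[
  \sum_{U\ne\emptyset}c_U\min_{i\in U}x_i=\widehat\varphi(x_1-x_0,\dots,x_n-x_0)+\varphi(V)x_0
\]
has arity at most $\ari(\widehat\varphi)$. Substitute $x_i=1$ for $i\notin T$, and take the one-sided directional derivative at the origin of~$\R^T$. This operation is linear, and it maps a maximum of $k$ affine-linear functions to a maximum of at most $k$ linear ones. Its result is
\[
  \Psi\coloneqq\sum_{U\cap T\ne\emptyset}c_U\min_{i\in U\cap T}x_i,
\]
so $\ari(\Psi)\le\ari(\widehat\varphi)$. The only set $U\supseteq T$ with $c_U\ne0$ is~$T$. Hence $\Psi$ differs from $c_T\min_{i\in T}x_i$ by a function of arity at most $d-1$, and Eq.~\eqref{eq:max} gives $\ari(\Psi)\ge d$.
\end{proof}

\begin{Lemma}\label{lem:monotone}
Let $\psi\colon2^V\to\{0,1\}$ be computed by a Boolean circuit with gates $\wedge,\vee$ and without constants. Replacing $z_i,\wedge,\vee$ by $x_i,\min,\max$ yields a circuit for~$\widehat\psi$.
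\end{Lemma}
\begin{proof}
Let $g(x)$ be the output of the new circuit. By induction on the gates, $g(x)\ge t$ holds if and only if $\psi(\{i\mid x_i\ge t\})=1$. Since $\psi(V)=1$ and $g(x)\ge a$, the right-hand side of Eq.~\eqref{eq:integral} equals $a+(g(x)-a)$.
\end{proof}

To remove the monotonicity assumption, we use the slice functions of Berkowitz~\cite{Berkowitz}.

\begin{Lemma}\label{lem:circuit}
Let $\varphi\colon2^V\to\Z$ with $\varphi(\emptyset)=0$ be given by a Boolean circuit that outputs its value in binary. Then a CPWL circuit for $\widehat\varphi$ can be constructed in polynomial time.
\end{Lemma}
\begin{proof}
By linearity, it suffices to treat one binary digit $\psi$ of $\max(\varphi,0)$ or of $\max(-\varphi,0)$. Note that $\psi(\emptyset)=0$. Moving all negations to the inputs, we write $\psi(z)=M(z,\neg z)$ with a monotone circuit~$M$. Let $\theta_j(S)$ be $1$ if $|S|\ge j$, and $0$ otherwise. Adding one variable at a time gives monotone circuits with $O(n^2)$ gates for these functions. For $1\le j\le n+1$, consider the monotone circuit
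\[
  \psi_j(S)\coloneqq\Bigl(M\bigl(z,(\theta_j(S\setminus\{i\}))_{i\in V}\bigr)\wedge\theta_j(S)\Bigr)\vee\theta_{j+1}(S).
\]
Its value is $0$ for $|S|<j$ and $1$ for $|S|>j$. For $|S|=j$ we have $\theta_j(S\setminus\{i\})=\neg z_i$, and the value is~$\psi(S)$. It follows that
\[
  \psi=\sum_{j=1}^{n+1}(\psi_j-\theta_{j+1}).
\]
All the functions $\psi_j$ and $\theta_{j+1}$ vanish at~$\emptyset$. After propagating constants, each of their circuits is therefore either the constant~$0$ or free of constants, and Lemma~\ref{lem:monotone} applies in the second case.
\end{proof}

The hyperplanes $x_i=x_j$, $0\le i<j\le n$, divide $\R^n$ into $(n+1)!$ cones, which we call the \emph{braid cones}.

\begin{Lemma}\label{lem:convex}
Let $\varphi(\emptyset)=0$ and $K>4\max_S|\varphi(S)|$. Then $\widehat\varphi+K\sum_{0\le i<j\le n}\max(x_i,x_j)$ is convex, and its linear regions are exactly the braid cones.
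\end{Lemma}
\begin{proof}
The function is linear on every braid cone. Take a point at which $x_i=x_j$ is the only equality among $x_0,\dots,x_n$, and let $S$ be the set of indices of the coordinates larger than~$x_i$. By Eq.~\eqref{eq:integral}, near this point the function is the sum of a linear function and $\beta\max(x_i,x_j)$, where
\[
  \beta=K+\varphi(S\cup\{i\})+\varphi(S\cup\{j\})-\varphi(S)-\varphi(S\cup\{i,j\})>0 .
\]
Along a generic line, the slope thus increases strictly at every change of cone. This gives convexity, by continuity, and shows that different cones carry different linear functions.
\end{proof}

\section{Critical flags}
\label{sec:flags}

We recall the criterion of~\cite{KPS}. A vector-valued function on an affine space is \emph{piecewise-constant} if it is defined and constant on each open cell of some finite hyperplane arrangement. Functions that agree outside finitely many hyperplanes are identified. An \emph{oriented flag} of length $k$ is a sequence $(H_1,\dots,H_k)$ in which $H_j$ is an affine hyperplane of $H_{j-1}$ with a chosen positive side, and $H_0\coloneqq\R^n$. Starting from $f_0\coloneqq\nabla F$, one defines the piecewise-constant function $f_j$ on $H_j$ as the limit of $f_{j-1}$ from the positive side minus its limit from the negative side. The function $f_k$ is the \emph{delta function} of the flag, and the flag is \emph{critical} if $f_k\neq0$. Initial segments of critical flags are critical, so the main theorem of~\cite{KPS} can be stated as follows.

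\begin{Theorem}[Koutschan, Ponomarchuk, Schicho]\label{thm:KPS}
Let $F\colon\R^n\to\R$ be CPWL and $1\le k\le n$. Then $\ari(F)>k$ if and only if there is a critical flag of length~$k$.
\end{Theorem}

We evaluate delta functions by the familiar device of a symbolic perturbation.

\begin{Definition}
A \emph{frame} $\fr=(p,v_1,\dots,v_n)$ consists of a point and a basis of~$\R^n$. It determines the flag $H_j\coloneqq p+\operatorname{span}(v_{j+1},\dots,v_n)$, where $v_j$ points to the positive side of~$H_j$. For $\tau\in\{\pm1\}^n$ and $0\le j\le n$, it also determines the curve
\[
  \gamma_j^\tau(t)\coloneqq p+\sum_{i>j}\tau_i\,t^{\,n+1-i}\,v_i\in H_j .
\]
\end{Definition}

If an affine-linear function $\ell$ does not vanish identically on~$H_j$, then $\ell(\gamma_j^\tau(t))$ is a non-zero polynomial of degree at most $n-j$. Hence $f_j(\gamma_j^\tau(t))$ is defined and constant for small $t>0$. We denote this value by $f_j[\tau]$; it depends only on $\tau_{j+1},\dots,\tau_n$. We put
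\begin{equation}\label{eq:delta}
  \delta_k(\fr)\coloneqq\sum_{\tau_1,\dots,\tau_k\in\{\pm1\}}\tau_1\cdots\tau_k\;f_0[\tau_1,\dots,\tau_k,1,\dots,1].
\end{equation}

\begin{Lemma}\label{lem:frame}
For every frame $\fr$ and $1\le k\le n$, we have $\delta_k(\fr)=f_k[1,\dots,1]$.
\end{Lemma}
\begin{proof}
Fix $j\ge1$ and~$\tau$. Choose a finite arrangement in $H_{j-1}$ that includes $H_j$ and on whose cells $f_{j-1}$ is constant. Let $\ell$ define one of its hyperplanes other than~$H_j$. Then $\ell(\gamma_j^\tau(t))$ is a non-zero polynomial of degree at most $n-j$, so for small $t>0$ its sign is not changed by terms of order $t^{n+1-j}$. Consequently, the segment with endpoints $\gamma_j^\tau(t)\pm t^{n+1-j}v_j$ meets no hyperplane of the arrangement except~$H_j$. Its endpoints lie in the two cells adjacent to $\gamma_j^\tau(t)$, and so
\[
  f_j[\tau]=f_{j-1}[\tau^+]-f_{j-1}[\tau^-],
\]
where $\tau^\pm$ arises from $\tau$ by setting the $j$-th entry to $\pm1$. We apply this identity for $j=k,\dots,1$.
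\end{proof}

\begin{Lemma}\label{lem:small}
There is a polynomial $q$ with the following property. Let $F\colon\R^n\to\R$ be given by a CPWL circuit of size~$s$, and let $D$ be the product of the denominators occurring in its gates.
\begin{enumerate}[label=(\alph*)]
\item For every rational frame and every $\tau$, the vector $Df_0[\tau]$ is integral and computable in polynomial time.
\item For $1\le k\le n$, we have $\ari(F)>k$ if and only if $\delta_k(\fr)\ne0$ for some rational frame $\fr$ of encoding length at most~$q(s)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Selecting one argument of every $\max$ gate turns all gates into affine-linear functions. We call the functions that arise in this way \emph{forms}. Each coefficient of a form is a sum over at most $2^s$ paths in the circuit, and each path contributes a product of rational numbers from distinct gates. Thus $D$ times a form has integer coefficients of polynomial length. Let $\Ns$ be the finite arrangement of the zero sets of all non-constant differences of two forms. By induction, every gate agrees with a form on each cell of~$\Ns$.

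(a) For small $t>0$, the curve $\gamma_0^\tau(t)$ stays in one cell of~$\Ns$. We compute the forms for this cell gate by gate. At a $\max$ gate whose arguments have the forms $\ell,\ell'$, the sign of $\ell-\ell'$ on the cell is the sign of the lowest non-zero coefficient of $(\ell-\ell')(\gamma_0^\tau(t))$. If there is no such coefficient, then $\ell=\ell'$. The gradient of the last form is $f_0[\tau]$.

(b) If $\delta_k(\fr)\ne0$, then $\ari(F)>k$ by Lemma~\ref{lem:frame} and Theorem~\ref{thm:KPS}. Conversely, let $(H_1,\dots,H_k)$ be critical. The members of $\Ns$ that do not contain $H_j$ cut it into cells. We claim that $f_j$ is constant on these cells, and that $H_j=H_{j-1}\cap N_j$ for some $N_j\in\Ns$ if $j\ge1$. The claim holds for $j=0$. If it holds for $j-1$, then $N_j$ must exist, since otherwise $f_j=0$. Each cell of $H_j$ then borders exactly two cells of $H_{j-1}$, so $f_j$ is constant on it.

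The equations of $N_1,\dots,N_k$ have linearly independent normals of polynomial length. Complete these normals to a basis by unit vectors, and let $v_1,\dots,v_n$ be the dual basis. It has polynomial length by Cramer's rule.

Next, choose a cell of $H_k$ on which $f_k\ne0$. It is described by conditions $a^Tx+b=0$ and $a^Tx+b>0$, each of polynomial length. The corresponding system $a^Ty+b\lambda=0$, $a^Ty+b\lambda\ge1$, $\lambda\ge1$ is feasible. A minimal face of its solution set is an affine subspace defined by at most $n+1$ of these constraints, taken as equations. By Cramer's rule, there is a rational solution of polynomial length, however many constraints there are. The point $p\coloneqq y/\lambda$ lies in the chosen cell.

The frame $\fr=(p,v_1,\dots,v_n)$ determines the given flag up to orientation, and orientation only affects the sign of~$f_k$. By Lemma~\ref{lem:frame}, $\delta_k(\fr)=\pm f_k(p)\ne0$.
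\end{proof}

These lemmas determine the complexity of the exact problem.

\begin{Theorem}\label{thm:complete}
Let $F\colon\R^n\to\R$ be given by a CPWL circuit of size~$s$.
\begin{enumerate}[label=(\alph*)]
\item The inequality $\ari(F)>k$ has certificates of length $s^{O(1)}$ that can be checked in time $2^ks^{O(1)}$.
\item For each fixed $k\ge1$, deciding $\ari(F)\le k$ is $\coNP$-complete.
\item If $k$ is part of the input, deciding $\ari(F)\le k$ is $\CP$-complete. It remains so for $k=n$ and the functions $F_E$ of Eq.~\eqref{eq:graph}.
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $\ari(F)\le n+1$, the upper bounds only concern $k\le n$.

(a) The certificate is the frame from Lemma~\ref{lem:small}. To check it, we evaluate the $2^k$ terms of Eq.~\eqref{eq:delta}.

(b) Membership follows from~(a). For hardness, let $C$ be a Boolean circuit, and let $\varphi$ be the product of $C$ with $k+1$ new variables. If $C$ is unsatisfiable, then $\varphi=0$, and otherwise $\deg\varphi\ge k+1$. Now apply Lemmas~\ref{lem:degree} and~\ref{lem:circuit}.

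(c) By Lemma~\ref{lem:small}, we have $\ari(F)\le k$ if and only if
\[
  \sum_{\fr}\|D\,\delta_k(\fr)\|^2
  =\sum_{\fr}\sum_{\tau,\tau'}\Bigl(\prod_{i=1}^k\tau_i\tau_i'\Bigr)\bigl\langle Df_0[\tau],Df_0[\tau']\bigr\rangle
\]
vanishes. Here $\fr$ runs over the encodings of frames of length at most~$q(s)$, and $\tau,\tau'$ run over the sign vectors in Eq.~\eqref{eq:delta}. Every term on the right is an integer computable in polynomial time, so the problem is in~$\CP$.

For hardness, let $C$ be an instance of \textsc{Balance}. Introduce variables $y_1,\dots,y_r$ for its inputs and gates, where $y_r$ is the output. Write down clauses stating that every gate has the correct value. Their satisfying assignments correspond bijectively to the inputs of~$C$.

Following~\cite{RS}, we form a graph with a triangle $\{y_i,\neg y_i,d_i\}$ for every variable, and with one vertex for every clause, joined to the literals of that clause. To introduce signs, we add two adjacent vertices $u,u'$ and join both to~$\neg y_r$. Let $I\coloneqq\sum_S(-1)^{|S|}$, summed over the independent sets of this graph.

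Group these sets according to the set $B$ of literals they contain. Among the vertices that are not literals, the only edge is $\{u,u'\}$. If some $d_i$ or some clause vertex has no neighbor in~$B$, then adding or removing this vertex shows that the group contributes~$0$. Otherwise, $B$ is a satisfying assignment and $|B|=r$. If $y_r$ is false, the group consists of $B$ alone and contributes $(-1)^r$. If $y_r$ is true, it consists of $B$, $B\cup\{u\}$, and $B\cup\{u'\}$, and contributes $-(-1)^r$. Therefore
\[
  I=(-1)^r\gap(C).
\]
Label the vertices by $V=\{0,\dots,n\}$, let $E$ be the edge set, and put $\psi\coloneqq\bigvee_{\{i,j\}\in E}(z_i\wedge z_j)$. Then $F_E=\widehat\psi$ by Lemma~\ref{lem:monotone}. Since $1-\psi$ is the indicator function of the independent sets, Eq.~\eqref{eq:moebius} gives $c_V=\pm I$. By Lemma~\ref{lem:degree}, $\ari(F_E)\le n$ holds if and only if $\gap(C)=0$.
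\end{proof}

\section{Hardness of approximation}
\label{sec:gap}

In the reduction above, the count only controls the coefficient of degree $n+1$. To obtain a large gap, we need a set function for which all coefficients of high degree vanish as soon as $\gap(C)=0$. We get it from a polynomial of low degree that takes the value $\gap(C)$ at the empty set, but is easy to evaluate at every other set.

Let $n\ge2$ and $L\coloneqq\lceil\log_2(n+1)\rceil+1$, so that $2^L<4(n+1)$. The first ingredient is the probabilistic polynomial for the disjunction~\cite{BRS,Tarui}, which rests on the isolation argument of Valiant and Vazirani~\cite{VV}.

\begin{Lemma}\label{lem:isolation}
In time $n^{O(1)}$, one can construct functions $Q_u\colon2^V\to\Z$, $u\in\{0,1\}^{2L}$, each a product of $L$ factors of the form $1-|S\cap A|$ with $A\subseteq V$, such that for every $S\ne\emptyset$ we have $Q_u(S)=0$ for at least $3/16$ of all~$u$.
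\end{Lemma}
\begin{proof}
Construct the field with $2^L$ elements by exhaustive search, write its elements as bit strings, and regard $V$ as a subset. For a pair $u=(a,b)$ of field elements and $1\le j\le L$, let $A_{u,j}$ consist of those $v\in V$ for which the first $j$ bits of $av+b$ vanish. We define
\[
  Q_u(S)\coloneqq\prod_{j=1}^L\bigl(1-|S\cap A_{u,j}|\bigr).
\]
Let $S\ne\emptyset$ and $j\coloneqq\lceil\log_2|S|\rceil+1$. For uniformly random~$u$, the events $v\in A_{u,j}$ are pairwise independent and have probability~$2^{-j}$. Hence $X\coloneqq|S\cap A_{u,j}|$ has mean $\mu=|S|2^{-j}\in(1/4,1/2]$, and
\[
  \Pr(X=1)\ge\mathbb E\bigl(X-X(X-1)\bigr)\ge\mu-\mu^2\ge\tfrac3{16}.\qedhere
\]
\end{proof}

The second ingredient is the explicit extractor of~\cite{GUV}. We state it for error $1/8$ and uniform distributions on sets, with output length half the entropy.

\begin{Theorem}[Guruswami, Umans, Vadhan]\label{thm:GUV}
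There is a constant $c_0$ such that, for all integers $r\ge1$ and $i\ge2r$, there is a map
\[
  \Ext_{i,r}\colon\{0,1\}^i\times\{0,1\}^d\to\{0,1\}^r,\qquad d\le c_0\log_2i,
\]
computable uniformly in time $i^{O(1)}$, with the following property. For every $B\subseteq\{0,1\}^i$ with $|B|\ge2^{2r}$, the image of the uniform distribution on $B\times\{0,1\}^d$ has total variation distance at most $1/8$ from the uniform distribution.
\end{Theorem}

In particular, the image of $B\times\{0,1\}^d$ contains at least $7/8$ of all strings of length~$r$. We use this to construct exponentially many polynomials of low degree, of which only polynomially many are non-zero at any given non-empty set.

\begin{Lemma}\label{lem:family}
There is a constant $c\ge1$ such that, for all $m,n\ge2$, there are functions $P_\sigma\colon2^V\to\Z$, $\sigma\in\{0,1\}^m$, with the following properties:
\begin{enumerate}[label=(\alph*)]
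\item Each $P_\sigma$ is a product of at most $m^c\log_2n$ factors of the form $1-|S\cap A|$. These factors can be computed from $\sigma$ in time $(mn)^{O(1)}$. In particular, $P_\sigma(\emptyset)=1$.
\item For every $S\ne\emptyset$, fewer than $256(n+1)^4$ strings $\sigma$ satisfy $P_\sigma(S)\ne0$.
\item Given $S\neq\emptyset$, these strings can be listed in time $(mn)^{O(1)}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For a bit string $w$ of length~$i$, we put $R_w\coloneqq1$ if $i<4L$, and otherwise
\[
  R_w\coloneqq\prod_{y}Q_{\Ext_{i,2L}(w,y)},
\]
where $y$ runs over all values of the second argument of $\Ext_{i,2L}$. We take the product over all prefixes of~$\sigma$:
\[
  P_\sigma\coloneqq\prod_{i=1}^mR_{\sigma_1\dots\sigma_i}.
\]

\textbf{Property (a):} The function $P_\sigma$ is a product of at most $m^{c_0+1}$ of the functions~$Q_u$, and each of them has $L\le3\log_2n$ factors. Since $m\ge2$, we can take $c\coloneqq c_0+3$.

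\textbf{Property (b):} Fix $S\neq\emptyset$ and let $B_i\coloneqq\{w\in\{0,1\}^i\mid R_w(S)\ne0\}$. We claim that
\begin{equation}\label{eq:list}
  |B_i|<2^{4L}<256(n+1)^4\qquad\text{for all }1\le i\le m.
\end{equation}
This is clear for $i<4L$. For $i\ge4L$, every string $u=\Ext_{i,2L}(w,y)$ with $w\in B_i$ satisfies $Q_u(S)\ne0$. By Lemma~\ref{lem:isolation}, such strings make up at most $13/16$ of $\{0,1\}^{2L}$. Since $13/16<7/8$, Theorem~\ref{thm:GUV} gives $|B_i|<2^{4L}$. Finally, $P_\sigma(S)\ne0$ implies $\sigma\in B_m$.

\textbf{Property (c):} We search through the prefixes, in the manner of the algorithm in~\cite{KM} for finding large Fourier coefficients. Let $\Lambda_0$ consist of the empty string. Let $\Lambda_i$ consist of the strings in $B_i$ that extend a member of $\Lambda_{i-1}$ by one bit. Then $\Lambda_m$ is exactly the set of $\sigma$ with $P_\sigma(S)\ne0$. By Eq.~\eqref{eq:list}, each of the $m$ steps requires fewer than $512(n+1)^4$ evaluations of functions~$R_w$.
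\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:gap}
Let $c$ be the constant from Lemma~\ref{lem:family}. Given a Boolean circuit $C$ with $m\ge2$ inputs and an integer $n\ge2$, one can construct, in time polynomial in $n$ and the size of~$C$, a CPWL circuit for a function $F\colon\R^n\to\R$ such that
\begin{equation}\label{eq:main}
  F=\gap(C)\cdot\max(0,x_1,\dots,x_n)+G,\qquad\ari(G)\le m^c\log_2n .
\end{equation}
The function $F$ is convex, and its linear regions are exactly the braid cones.
\end{Theorem}
\begin{proof}
Put $k\coloneqq\lfloor m^c\log_2n\rfloor\ge2$ and
\[
  P\coloneqq\sum_{\sigma\in\{0,1\}^m}(-1)^{C(\sigma)}P_\sigma .
\]
By Lemma~\ref{lem:family}(a), we have $\deg P\le k$ and $P(\emptyset)=\gap(C)$. We erase this one value:
\[
  \varphi(S)\coloneqq\begin{cases}P(S)&\text{if }S\ne\emptyset,\\0&\text{if }S=\emptyset.\end{cases}
\]

\textbf{Step 1: The circuit.} For $S\ne\emptyset$, we can list the non-zero terms of $P(S)$ by Lemma~\ref{lem:family}(c) and add them up, see Algorithm Evaluate. Every factor $1-|S\cap A|$ has absolute value at most~$n$. Thus all terms and partial sums are bounded by $2^mn^k$ in absolute value, and have polynomial length. So $\varphi(S)$ is computable from $C$ and the indicator vector of $S$ in polynomial time.

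The standard simulation of algorithms by Boolean circuits produces a circuit for~$\varphi$, and Lemma~\ref{lem:circuit} turns it into a CPWL circuit for~$\widehat\varphi$. Both steps take polynomial time. With $K\coloneqq2^{m+2}n^k+1$, we define
\[
  F\coloneqq\widehat\varphi+K\sum_{0\le i<j\le n}\max(x_i,x_j).
\]
Lemma~\ref{lem:convex} gives the assertions on convexity and linear regions.

\textbf{Step 2: The decomposition.} Let $\omega\coloneqq z_0\vee\dots\vee z_n$ and $\rho\coloneqq P-\gap(C)$. Then $\rho(\emptyset)=0$ and $\deg\rho\le k$. Checking $S=\emptyset$ and $S\ne\emptyset$ separately, we find
\[
  \varphi=\gap(C)\cdot\omega+\rho .
\]
By Lemma~\ref{lem:monotone}, $\widehat\omega=\max(0,x_1,\dots,x_n)$. Hence Eq.~\eqref{eq:main} holds with $G\coloneqq\widehat\rho+K\sum_{i<j}\max(x_i,x_j)$, and $\ari(G)\le k$ by Lemma~\ref{lem:degree}.
\end{proof}

\renewcommand{\thealgorithm}{}
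\begin{algorithm}
\caption{Evaluate}
\begin{algorithmic}[1]
\Require Boolean circuit $C$ with $m$ inputs, set $S\subseteq V$
\Ensure The value $\varphi(S)$
\If{$S=\emptyset$}
  \State \Return $0$;
\EndIf
\State $\Lambda\coloneqq\{\text{empty string}\}$;
\For{$i=1,\dots,m$}
  \State $\Lambda\coloneqq\{wb\mid w\in\Lambda,\ b\in\{0,1\},\ R_{wb}(S)\ne0\}$;
\EndFor
\State \Return $\sum_{\sigma\in\Lambda}(-1)^{C(\sigma)}P_\sigma(S)$.
\end{algorithmic}
\end{algorithm}

\begin{Corollary}\label{cor:approx}
Fix $0<\varepsilon<1$, and consider functions $F\colon\R^n\to\R$ given by CPWL circuits. The following statements hold even under the promise that $F$ is convex and has the braid cones as its linear regions.
\begin{enumerate}[label=(\alph*)]
\item It is $\CP$-hard to distinguish $\ari(F)\le n^\varepsilon$ from $\ari(F)=n+1$.
\item Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle from this hierarchy computes a number $a$ with $\ari(F)\le a\le n^{1-\varepsilon}\ari(F)$.
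\end{enumerate}
\end{Corollary}
\begin{proof}
(a) Choose $n_0\ge2$ such that $\log_2n\le n^{\varepsilon/2}$ for all $n\ge n_0$. Given an instance $C$ of \textsc{Balance} with $m\ge2$ inputs, apply Theorem~\ref{thm:gap} with $n\coloneqq\max(n_0,m^{\lceil2c/\varepsilon\rceil})$. Then $\ari(G)\le n^\varepsilon$. If $\gap(C)=0$, we have $F=G$. Otherwise, $\max(0,x_1,\dots,x_n)$ is a linear combination of $F$ and~$G$, and Eq.~\eqref{eq:max} forces $\ari(F)=n+1$.

(b) Such an algorithm returns $a\le n$ in the first case of~(a) and $a\ge n+1$ in the second. It would place \textsc{Balance} in some level $\Sigma_j^p$ of the hierarchy. A nondeterministic machine can guess the answers to $\#\mathsf P$ queries and verify each of them with a \textsc{Balance} oracle, so $\mathsf P^{\#\mathsf P}\subseteq\Sigma_{j+1}^p$. By Toda's theorem~\cite{Toda}, $\mathsf P^{\#\mathsf P}$ contains the whole hierarchy.
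\end{proof}

Part~(b) also limits algorithms that output a decomposition, even when its length is no obstacle. Suppose that the decomposition may be given implicitly, by a Boolean circuit that maps $j$ to the $j$-th summand. The largest number of arguments in a summand can then be found with an $\NP$ oracle. So, under the same assumption, no such algorithm always stays within a factor $n^{1-\varepsilon}$ of the minimal arity.

The threshold $n^\varepsilon$ is matched by Theorem~\ref{thm:complete}(a). If a polynomial-time reduction as in Corollary~\ref{cor:approx}(a) existed with $n^{o(1)}$ in place of~$n^\varepsilon$, then $\gap(C)\ne0$ could be certified in time $O(2^{s^\eta})$ for every $\eta>0$, where $s$ is the size of~$C$. A smaller threshold would thus give subexponential nondeterministic algorithms for the complement of every problem in~$\CP$.

\begin{Example}
Some feature of the construction beyond Section~\ref{sec:flags} is necessary. Suppose that $F$ is built from $x_0,\dots,x_n$ by $\min$ and $\max$ alone, as $F_E$ is. Then $F=\widehat\psi$ for a non-constant Boolean function~$\psi$, and $\ari(F)=\deg\psi$. Let $\nu$ be the sensitivity of~$\psi$, that is, the largest number of single-bit changes of one input that alter the value. It can be computed with an $\NP$ oracle, and
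\[
  \sqrt{\nu/2}\le\deg\psi\le\nu^2
\]
by the theorems of Nisan and Szegedy~\cite{NS} and Huang~\cite{Huang}. Hence $\ari(F)\le n^\varepsilon$ implies $\nu\le2n^{2\varepsilon}$, while $\ari(F)=n+1$ implies $\nu>\sqrt n$. For $\varepsilon<1/4$ and large~$n$, an $\NP$ oracle does separate the two cases within this class. By Corollary~\ref{cor:approx}, general CPWL circuits admit no measure that is computable in polynomial time with an $\NP$ oracle and polynomially related to the minimal arity, unless the polynomial hierarchy collapses.
\end{Example}

The functions $F_E$ have ReLU networks of polynomial size and logarithmic depth, whereas we only bound the depth in Theorem~\ref{thm:gap} by a polynomial. The conversion to two hidden layers in~\cite{BHRSY} is not known to preserve polynomial size. It remains open whether the minimal arity is $\CP$-hard for ReLU networks with a fixed number of hidden layers.

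\end{document}
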